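# Measure Coherence and Model Ranking: What a Coherent Score Does and Does Not Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helman calls a model evaluation measure *coherent* if, given the scores of two models, the one with the better score is the more probable. He shows that apparent error rate, the BD metric, and MDL are not coherent, and conjectures that coherence prevents oversearch. We ask which rankings of models can be produced by a coherent measure. Under a mild regularity condition, the answer is every ranking that does better than a coin toss on each pair of models. In particular, apparent error rate can be made exactly coherent without changing its selections, and the conjecture fails in Helman's own model space. The characterization extends to coherence given any $r$ scores, and yields the exact worst case of oversearch for every $r$. There is no oversearch during the first $r$ evaluations, but among $2r-1$ or more models an exhaustive search can miss the truth with probability arbitrarily close to one.

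## 1. Introduction

A model selection procedure uses scores only to compare models on the data at hand. It is therefore customary to treat two measures as the same if they differ by a data-dependent term common to all models. Helman [7] does so when he omits the feature nodes from the BD and MDL scores. His central notion of coherence, however, conditions on the numerical values of the scores. This suggests a question that does not appear to have been asked: *how much of coherence is a property of the way a measure ranks models?*

Very little of it is. Provided that a measure agrees with likelihood on a few data sets, it can be made coherent, with its selections intact, exactly when it identifies the true member of each pair of models more than half of the time. A common change of origin and unit suffices, once ties have been broken. The result applies to apparent error rate for any sample of two or more cases, and to cross validated error, BD, and MDL for large samples.

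We then turn to oversearch, in which evaluating more models lowers the probability of selecting the true one. Helman proves that likelihood does not oversearch in his model space, and conjectures that this extends to other coherent evaluations. We prove the conjecture for likelihood, in arbitrary model spaces and under directed search, and refute it for coherent measures in general. For coherence given any fixed number of scores, we determine all the limiting curves of success probability against number of models evaluated.

Section 2 reviews related work and explains the idea of the construction. Section 3 characterizes the rankings of coherent measures. Section 4 treats the standard measures, and Section 5 treats oversearch. Section 6 concludes.

## 2. Rankings and Scales

### 2.1 Related Work

Oversearch was reported by Quinlan and Cameron-Jones [11], and Jensen and Cohen [8] trace it to multiple comparisons. It has recently been studied as the failure of best-of-$n$ selection under a proxy reward [6, 9]. For independent and identically distributed candidates with discrete scores, Abdaljalil, Serpedin, and Kurban [1] give an exact formula for selection quality. They note that it improves monotonically when expected quality increases with the score. Helman's monotonicity theorem [7, Theorem 5.3] also concerns independent scores. His definition of coherence was designed to accommodate dependent scores, and that is the case settled here.

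Our construction uses the known fact that numbers can be chosen to reveal almost nothing beyond their order. Ramsey arguments of this kind go back at least to Moran, Snir, and Manber [10], and we use the distributional form proved by Gravin, Sun, and Tang [5]. For pairs we average over the affine group instead, as in the Hunt–Stein theory surveyed in [2]. These tools give approximations in total variation. Coherence demands a strict inequality at every attainable pair of distinct scores, however rare, and the additional step in Section 3 obtains this without altering a comparison.

In spirit, our conclusion resembles that of Foster and Vohra [4], who show that a forecaster can be calibrated without knowing anything about the process being forecast.

### 2.2 Two Kinds of Data

Apparent error rate is non-coherent because certain pairs of scores mislead. For example, a complex model with no errors can be less probable than a simple model with one [7, Example 4.1]. If all scores are reported on a common random scale, an observer can hardly tell this pair from the other pairs in which the complex model wins. The misleading pairs are then outweighed by the sound ones, except on a set of very small probability.

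To repair that set we use the data on which the measure happens to rank all models as likelihood does. Such data support the reported order no matter what scale is used. We may therefore move their scores to wherever support is lacking.

## 3. Coherence and Model Ranking

### 3.1 Assumptions and Definitions

There are $Q\ge2$ models $M_1,\dots,M_Q$ with equal priors. When $M_i$ is true, the outcome $d$ has probability $P_i(d)>0$. There are finitely many outcomes. We write $V_i(d)=EV(M_i,d)$ and take larger scores to be better. From a set of evaluated models the highest scorer is *selected*, with ties broken uniformly at random.

A measure may use a *seed*: a finite-valued random variable that is independent of the data and the true model, and is counted as part of the outcome. The unlimited supply of irrelevant features postulated in [7] can provide it, so a seeded measure is still a function of model and data.

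A *list* is a sequence $I=(i_1,\dots,i_r)$ of distinct indices, where $2\le r\le Q$. We write $V_I=(V_{i_1},\dots,V_{i_r})$ and

$$O_I=\{d: V_{i_1}(d)>\dots>V_{i_r}(d)\}.$$

**Definition 3.1:** $EV$ is *$r$-coherent* if, for every list $I$ of length $r$, every attainable value $v$ of $V_I$, and all positions $a,b$,

$$v_a>v_b\quad\text{if and only if}\quad P_{i_a}\{V_I=v\}>P_{i_b}\{V_I=v\}. \tag{1}$$

Thus the posteriors of any $r$ models, given their scores, are ordered as the scores are. By [7, Theorem 3.1], 2-coherence is Helman's *coherence*. Summing over one coordinate shows that $r$-coherence implies coherence of every lower order.

**Definition 3.2:** A *rescaling* of $EV$ has scores $V_i'=g(V_i)$, where the strictly increasing function $g$ may depend on the outcome and on a new seed, but not on $i$. It is *affine* if every such $g$ is affine.

**Definition 3.3:** An outcome $d$ is *faithful* if, for all $i,j$, we have $V_i(d)>V_j(d)$ exactly when $P_i(d)>P_j(d)$.

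A rescaling changes no comparison. Nevertheless, it can easily destroy coherence.

**Fact 3.1:** If every outcome is faithful, then every rescaling of $EV$ is $Q$-coherent. Otherwise some affine rescaling is not coherent.

**Proof:** In the first case the comparisons in (1) hold outcome by outcome, and hence after summation. In the second, add a large constant to all scores at one unfaithful outcome. Any pair of scores there identifies the outcome, so some pair violates (1). □

### 3.2 Hiding the Scale

Below, "decreasing" means strictly decreasing, and functions act on tuples coordinatewise.

**Lemma 3.1:** Let $X\subset\mathbb R$ be finite, $r\ge 2$, and $\varepsilon>0$. There is a random strictly increasing $g:\mathbb R\to\mathbb R$, with finitely many possible values, such that

$$\sum_v\big|\Pr\{g(x)=v\}-\Pr\{g(y)=v\}\big|\le\varepsilon$$

for all decreasing $x,y\in X^r$. If $r=2$, then $g$ can be taken affine.

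**Proof:** Lemma 2.4 of [5] states that, for every $n$ and $\delta>0$, there is a random $n$-element subset of a bounded range of integers with the following property. Any two equally large collections of its order statistics have distributions within total variation distance $\delta$. Take $n=|X|$ and $\delta=\varepsilon/2$, map $X$ increasingly onto this set, and extend the map to $\mathbb R$.

For $r=2$, let $a_x$ be the increasing affine map taking $(1,0)$ to $x$. These maps generate a solvable, hence amenable, group. By Følner's criterion [3], the group has a nonempty finite subset $\Phi$ with $|\Phi a_x\,\triangle\,\Phi|\le\varepsilon|\Phi|/2$ for all $x$. If $g$ is uniform on $\Phi$, the distribution of $g(x)=(g\circ a_x)(1,0)$ is within $\ell_1$ distance $\varepsilon/2$ of that of $g(1,0)$. □

### 3.3 Which Rankings Can Be Coherent?

**Theorem 3.1:** Suppose that $EV$ has ties only on faithful outcomes. Let $F$ be a set of faithful outcomes that meets $O_I$ for every list $I$ of length $r$. Then $EV$ has an $r$-coherent rescaling if and only if, for every such list,

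$$P_{i_1}(O_I)>P_{i_2}(O_I)>\dots>P_{i_r}(O_I). \tag{2}$$

The rescaling can be chosen to depend on $d$ only through whether $d\in F$. When $r=2$ it can also be chosen affine.

No lower bound on the probability of $F$ is required.

**Proof:** A rescaling preserves $O_I$, so necessity follows by summing (1) over decreasing $v$.

Assume (2). For $1\le a<r$ put $\Delta_{I,a}(d)=P_{i_a}(d)-P_{i_{a+1}}(d)$. Choose $d_I\in F\cap O_I$ for each list, let $T$ be the number of lists, and define

$$\eta=\frac12\min_{I,a}\sum_{d\in O_I}\Delta_{I,a}(d),\qquad \kappa=\min_{I,a}\Delta_{I,a}(d_I),\qquad \varepsilon=\frac{\eta\kappa}{T(2rT+1)}.$$

Here $0<\eta\le1/2$ by (2), and $\kappa>0$ by faithfulness. Apply Lemma 3.1 with this $\varepsilon$ to the set $X$ of all scores. Let $\nu$ be the distribution of $g(x)$ for one fixed decreasing $x\in X^r$. Let $Z$ be the finite set of all possible values of $g(y)$, over all decreasing $y\in X^r$.

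*Hiding.* On outcome $d$, use the map $g$ with probability $w(d)$, where $w(d)=1-\eta$ on $F$ and $w(d)=1$ elsewhere. For decreasing $v$, the contribution of this step to

$$P_{i_a}\{V'_I=v\}-P_{i_{a+1}}\{V'_I=v\} \tag{3}$$

is

$$\sum_{d\in O_I}w(d)\Delta_{I,a}(d)\Pr\{g(V_I(d))=v\}=c_{I,a}\,\nu(v)+E_{I,a}(v).$$

In this expression

$$c_{I,a}=\sum_{d\in O_I}w(d)\Delta_{I,a}(d)\ge2\eta-\eta>0.$$

The error $E_{I,a}$ vanishes outside $Z$. Since $\sum_d|\Delta_{I,a}(d)|\le2$, Lemma 3.1 gives $\sum_v|E_{I,a}(v)|\le2\varepsilon$.

*Repair.* For $v\in Z$ let

$$e(v)=\frac{\varepsilon}{|Z|}+\sum_{I,a}|E_{I,a}(v)|.$$

The total $\|e\|=\sum_v e(v)$ is at most $(2rT+1)\varepsilon=\eta\kappa/T$. On $F$, with the remaining probability $\eta$, draw a uniformly random list $K$ and, independently, a point $z\in Z$ with probability $e(z)/\|e\|$. Use a fixed increasing map that carries $V_K(d_K)$ to $z$. For $r=2$, take this map to be affine.

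We now verify (1) at every attainable $v$. If $v$ has distinct entries, we may reorder the list so that $v$ is decreasing, and it then suffices to show that (3) is positive for each $a$.

a) Suppose $v\in Z$. Every term contributed to (3) by the repair step is nonnegative, because the outcomes in $F$ are faithful. The single term with $d=d_I$, $K=I$, and $z=v$ is at least
$$\frac{\eta\kappa\,e(v)}{T\|e\|}\ge e(v)>|E_{I,a}(v)|.$$
Hence (3) is positive.

b) Suppose $v$ is decreasing and not in $Z$. It arises only in the repair step, hence only from faithful outcomes, and each of these contributes a positive amount to (3).

c) Suppose $v$ has a repeated entry. By hypothesis it arises only from faithful outcomes. On each of them the likelihoods of the listed models are ordered exactly as the entries of $v$, including equalities. The same is true of their sums.

These cases are exhaustive. □

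For pairs, condition (2) has a simple meaning. Say that $EV$ *beats a coin* on $\{i,j\}$ if, given that one of these two models is true, it selects the true one from the pair with probability greater than $1/2$. Say that two measures *make the same selections* if, for every data set and every set of evaluated models, the selected model has the same distribution under both.

**Corollary 3.1:** Suppose that for all $i\ne j$ some faithful outcome has $V_i>V_j$. Then some coherent measure makes the same selections as $EV$ if and only if $EV$ beats a coin on every pair. It can be obtained by breaking some ties and applying an affine rescaling.

**Proof:** For any measure, the probability of a correct selection from $\{i,j\}$ is

$$\tfrac12+\tfrac12\big(P_i\{V_i>V_j\}-P_j\{V_i>V_j\}\big)+\tfrac14\big(P_i\{V_i=V_j\}-P_j\{V_i=V_j\}\big). \tag{4}$$

A measure with the same selections as $EV$ sometimes ranks $i$ strictly above $j$. If it is coherent, the second term of (4) is positive and the third is zero. This proves necessity.

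Conversely, break the ties on unfaithful outcomes according to a uniformly random priority order, using perturbations too small to reverse a strict comparison. The selections are unchanged. The third term of (4) now vanishes, so beating a coin is exactly condition (2), and Theorem 3.1 applies. □

**Example 3.1:** The assumption about faithful outcomes cannot simply be omitted. Let $Q=3$, let the outcome be a ranking, and score the models by that ranking. Suppose the true model is first, second, or third with probabilities $0.3$, $0.5$, and $0.2$, and the other two are in random order. Then (2) holds for $r=2$, with difference $0.1$.

In any rescaling, let $v$ be the largest score that occurs, and let $v'$ be the largest runner-up score that occurs with it. The pair $(v,v')$ is attained only by the first and second models, and the odds then favor the second by 5 to 3.

## 4. The Standard Measures Revisited

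A *standard space* is a model space as in Section 5 of [7]. The data consist of $N$ independent cases, and the features are independent fair bits. The models have disjoint parent sets of arbitrary sizes $k_i\ge1$. Half of the $2^{k_i}$ parent cells of $M_i$ favor class 1 and half favor class 2. When $M_i$ is true, a case has the class favored by its cell with probability $p$, where $1/2<p<1$.

Let $H_i$ count the cases whose class is the one favored by their cell of $M_i$. Then $P_i(d)$ is proportional to $p^{H_i}(1-p)^{N-H_i}$, so likelihood ranks the models by $H_i$.

### 4.1 Apparent Error Rate

The apparent error $ER_i$ is the sum of the minority class counts over the cells of $M_i$. The corresponding score is $-ER_i$.

**Theorem 4.1:** In every standard space with $N\ge2$, there is a coherent measure that makes the same selections as apparent error rate.

**Proof:** We check the conditions of Corollary 3.1.

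Let the first case have class 2 and all the others class 1. For $M_i$, put every case in a cell favoring its class. For each other model, put all cases in one cell favoring class 1. Then $(ER_i,H_i)=(0,N)$, and every other model has $(1,N-1)$. This outcome is faithful and ranks $M_i$ first.

It remains to beat a coin. The class labels are uniformly distributed whichever model is true, so we condition on them. The parent values of different models are then independent. We claim that the error of a model is stochastically no larger when the model is true than when it is not.

Pair each cell favoring class 1 with a cell favoring class 2. In either situation, each case falls in a uniformly random pair, and we condition on these assignments too. Within its pair, each case independently falls in the cell favoring its class. It does so with probability $p$ if the model is true, and with probability $1/2$ otherwise.

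Suppose a pair holds $n_1$ and $n_2$ cases of the two classes, and that $h$ of these $n=n_1+n_2$ cases are in the cell favoring their class. Minimizing over the four ways to label the two cells shows that the pair contributes

$$\min(n_1,\;n_2,\;h,\;n-h)$$

errors. The likelihood ratio of the value $s=\min(h,n-h)$, for $p$ against $1/2$, is proportional to

$$p^s(1-p)^{n-s}+p^{n-s}(1-p)^s.$$

This decreases on $0\le s\le n/2$. So $s$ is stochastically no larger under $p$, and summing over the conditionally independent pairs proves the claim.

The chance that $M_i$ is selected from $\{i,j\}$ is nonincreasing in $ER_i$ and nondecreasing in $ER_j$. For every label vector, it is therefore at least as large when $M_i$ is true as when $M_j$ is true.

The inequality is strict for the labels $(2,1,\dots,1)$. Here each error is 0 or 1, and the chance in question is $(1+ER_j-ER_i)/2$. A model with $q$ cells has no error exactly when the first case is alone in its cell. If the model is not true, this has probability $(1-1/q)^{N-1}$. If it is true, Jensen's inequality shows that the probability is

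$$p\Big(1-\frac{2(1-p)}q\Big)^{N-1}+(1-p)\Big(1-\frac{2p}q\Big)^{N-1}\ge\Big(1-\frac{4p(1-p)}q\Big)^{N-1}>\Big(1-\frac1q\Big)^{N-1}.$$

Averaging over the labels, $M_i$ is selected strictly more often under $P_i$ than under $P_j$. This is equivalent to beating a coin. □

The rescaling inspects all models to decide whether the data are faithful. This can be avoided at an arbitrarily small cost. Let the seed substitute $H_i$ for the score with probability $\delta$, break all ties otherwise, and take $F$ to be the event of substitution. Theorem 3.1 then gives a coherent measure that reads only the model's own parents, the class labels, and the seed. It selects as apparent error rate does with probability at least $1-\delta$.

### 4.2 Cross Validation, BD, and MDL

**Theorem 4.2:** Fix the models of a standard space. For all sufficiently large $N$, the conclusion of Theorem 4.1 also holds for leave-one-out error, for MDL, and for the BD metric with any fixed positive Dirichlet parameters, as these are defined in [7].

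**Proof:** Let $\operatorname{ent}$ denote binary entropy. Leave-one-out error is at least $ER$, and equals $ER$ when the class counts in each occupied cell differ by at least two. Both the MDL score and $-\log_2BD$ equal $N$ times the empirical conditional entropy of the class, up to $O(\log N)$; for BD this is Stirling's formula.

By the law of large numbers, the true model has limiting error fraction $1-p$ and conditional entropy $\operatorname{ent}(p)$. For every other model the limits are $1/2$ and $1$. Hence each measure selects correctly from each pair with probability tending to one.

For faithfulness, choose distinct $e_1,\dots,e_Q\in(0,1/2)$, in any order, and divide the cases as evenly as possible between the classes. For $M_i$ use just two cells, one favoring each class, and put $\lfloor e_iN/2\rfloor$ cases of each class in the cell favoring the other. Then $H_i/N\to1-e_i$. The three measures, in the forms above and divided by $N$, tend to $e_i$ or $\operatorname{ent}(e_i)$. The outcome is therefore faithful for large $N$, and Corollary 3.1 applies. □

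## 5. Coherence and Oversearch

### 5.1 Overview

As in [7], $PSelect(W)$ is the probability of selecting the true model when $W$ models, chosen uniformly without replacement, are evaluated. We call this function the *search curve*.

**Example 5.1:** Take a standard space with $Q-1$ one-parent models and one model with $k$ parents. Let $N\to\infty$ with $2^k/N^2\to\infty$. With probability tending to one, no two cases share a cell of the complex model, which therefore has no errors. A one-parent model has about $(1-p)N$ errors if true and $N/2$ otherwise. So the complex model wins whenever it is evaluated. In its absence, the true model wins if it is evaluated. Hence

$$PSelect(W)\to\frac{W(Q+1-W)}{Q^2}.$$

For $Q=100$ the limit is $0.255$ at $W=50$ and $0.01$ at $W=100$. By Theorem 4.1, a coherent measure has exactly the same search curve. This refutes the conjecture that coherence suffices for monotonicity.

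We now determine what coherence does guarantee, in three steps.

a) An $r$-coherent measure cannot oversearch during its first $r$ evaluations.

b) Beyond $r$ evaluations, the possible search curves and the worst among them can be described exactly.

c) Limiting the number of score values gives a positive but very weak guarantee.

### 5.2 When Is Further Search Safe?

A *directed search* chooses each new model as a function of the scores seen so far and of its own coin tosses.

**Theorem 5.1:** In any model space, if $EV$ is $r$-coherent, then the success probability of any directed search is nondecreasing in the number $W\le r$ of evaluations. In particular, likelihood never oversearches.

**Proof:** Fix the coin tosses of the search. The possible records of its first $W$ evaluations partition the outcomes into events $\{V_I=v\}$. By $W$-coherence, on each such event the highest scorers have the highest posterior among the models in $I$. The model that would have been selected after $W-1$ evaluations also lies in $I$, and depends only on the record and on tie breaking. It is therefore no more probable. Likelihood is $Q$-coherent by Fact 3.1. □

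### 5.3 Which Search Curves Are Possible?

Break ties by a uniformly random priority order, and let $J$ be the number of models in the whole space that rank above the true one. Then

$$PSelect(W)=\frac WQ\,S(W),\qquad S(W)=\mathbb E\,\beta_J(W),\qquad \beta_j(W)=\binom{Q-1-j}{W-1}\Big/\binom{Q-1}{W-1}. \tag{5}$$

The probability that exactly $b$ of $r-1$ randomly chosen rivals rank above the true model is

$$h_b=\mathbb E\left[\binom Jb\binom{Q-1-J}{r-1-b}\right]\Big/\binom{Q-1}{r-1}.$$

**Theorem 5.2:** In any model space, an $r$-coherent measure satisfies

$$h_0\ge h_1\ge\dots\ge h_{r-1}. \tag{6}$$

Conversely, fix the models of a standard space and any distribution of $J$ on $\{0,\dots,Q-1\}$ satisfying (6). Then there are $r$-coherent measures whose search curves converge to (5) as $N\to\infty$.

**Proof:** Given a set of $r$ models, their scores, and the priority order, the posteriors are nonincreasing with position. Averaging gives (6).

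For the converse, call the model with the largest $H_i$, with ties broken at random, the *leader*. The $H_i$ are independent binomials, with parameter $p$ for the true model and $1/2$ for the others. So the true model leads with some probability $u$, and each other model with some probability $u'$. Neither depends on which model is true, and $u\to1$, $u'\to0$ as $N\to\infty$. For an event $A$ determined by the leader and an independent seed,

$$P_i(A)-P_j(A)=(u-u')\big(\Pr\{A\mid i\text{ leads}\}-\Pr\{A\mid j\text{ leads}\}\big). \tag{7}$$

Define a measure as follows. With probability $1-1/N$, draw $J$, arrange the non-leaders in uniformly random order, insert the leader below exactly $J$ of them, and score by position. With probability $1/N$, score by $H_i$.

Let $F$ be the latter event. Its outcomes are faithful, ties occur only there, and it meets every $O_I$ once $N\ge r-1$. Its contribution to each difference in (2) is strictly positive.

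Outside $F$, the probability of $O_I$ given that $i_a$ leads is $h_{a-1}/(r-1)!$. By (6) and (7), the contribution to each difference in (2) is nonnegative for large $N$. Theorem 3.1 now supplies an $r$-coherent rescaling. Its search curve converges to (5) because $u\to1$. □

**Corollary 5.1:** In a standard space with $Q\ge2r-1$, there are $r$-coherent measures whose search curves converge to

$$\frac{W(Q-W)}{Q(Q-1)}.$$

This curve rises above $1/4$ and falls to zero. For each $W$, no measure, coherent or not, has a larger loss $PSelect(W)-PSelect(Q)$.

**Proof:** Take $J=1$. Then $h_0=(Q-r)/(Q-1)\ge(r-1)/(Q-1)=h_1$, and the remaining $h_b$ vanish. For an arbitrary measure, the event $J=0$ contributes nothing positive to the loss, and $\beta_j(W)\le\beta_1(W)$ for $j\ge1$. □

Thus conditioning on the scores of half of the space still permits the worst possible oversearch. For Helman's coherence, three models are enough.

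To state the general bound, put $L=Q-r+1$. For $r\le W\le Q$, let $B_W$ be the function on $[0,L]$ that is linear between consecutive integers and has

$$B_W(j)=\binom{L-j}{W-r+1}\Big/\binom{L}{W-r+1},\qquad j=0,\dots,L.$$

**Theorem 5.3:** In any model space, every $r$-coherent measure satisfies

$$PSelect(W)\ \ge\ \frac{W}{r-1}\,B_W\!\Big(\frac Lr\Big)\,PSelect(r),\qquad r\le W\le Q. \tag{8}$$

In every standard space, equality is approached simultaneously for all these $W$ by a sequence of $r$-coherent measures as $N\to\infty$.

**Proof:** Put $t=L/r$. By Theorem 5.1, $S(r-1)>0$. Define a variable $\tilde J$ on $\{0,\dots,L\}$ by

$$\Pr\{\tilde J=j\}=\Pr\{J=j\}\,\beta_j(r-1)/S(r-1),$$

and let $\tau$ be its mean. Choosing $r-2$ rivals first and the rest afterwards shows that $\beta_j(W)=\beta_j(r-1)B_W(j)$ for $j\le L$. For $j>L$, both $\beta_j(W)$ and $\beta_j(r-1)$ vanish. Hence

$$\frac{S(W)}{S(r-1)}=\mathbb E\,B_W(\tilde J),\qquad \frac{S(r)}{S(r-1)}=1-\frac\tau L.$$

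Theorem 5.1 gives $rS(r)\ge(r-1)S(r-1)$, which is to say $\tau\le t$.

The function $B_W$ is convex, since its second differences are nonnegative, and $B_W(L)=0$. It follows that $B_W(x)/(L-x)$ is nonincreasing on $[0,L)$. By Jensen's inequality,

$$\frac{S(W)}{S(r)}\ge\frac{L\,B_W(\tau)}{L-\tau}\ge\frac{L\,B_W(t)}{L-t}=\frac r{r-1}B_W(t).$$

Multiplying by $W/r$ proves (8).

Equality holds if $J$ is supported on $\{\lfloor t\rfloor,\lceil t\rceil\}$, with weights chosen so that $\tau=t$. By Theorem 5.2, it remains to check (6) for this $J$. We have $h_0=S(r)$ and $h_1=(r-1)(S(r-1)-S(r))$, so $\tau=t$ gives $h_0=h_1$.

Now let $b\ge1$ and condition on $J=j$, so that $j-b\le t$. Either $h_{b+1}=0$, or

$$\frac{h_{b+1}}{h_b}=\frac{(j-b)(r-1-b)}{(b+1)\big(L-(j-b)\big)}\le\frac{t(r-1)}{L-t}=1.$$

Averaging over $j$ completes the check. □

At $W=Q$, the factor multiplying $PSelect(r)$ in (8) is

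$$\frac{Q\,\max(2r-1-Q,\,0)}{r(r-1)}.$$

Hence the threshold $2r-1$ in Corollary 5.1 is exact. When $Q\to\infty$ with $r$ and $W$ fixed, the factor tends to $(W/r)(1-1/r)^{W-r}$.

### 5.4 Does a Coarse or Calibrated Scale Help?

The rescalings of Section 3 can use very many score values, whereas apparent error rate uses at most $N/2+1$. One might therefore hope that coherence is a strong condition on a coarse scale. One might also ask that score differences give the posterior odds exactly. Call a measure *calibrated with base* $\lambda>1$ if, for all $i\ne j$ and all $v,v'$,

$$P_i\{V_i=v,V_j=v'\}=\lambda^{v-v'}P_j\{V_i=v,V_j=v'\}. \tag{9}$$

A calibrated measure is coherent.

**Theorem 5.4:** Let $Q\ge3$ and $m\ge2$. In any model space, a coherent measure with scores in $\{1,\dots,m\}$ has

$$PSelect(Q)\ge\frac{4}{(Q+4)\,Q^{m-1}}.$$

In every standard space and for every $\lambda>1$, there are such measures, calibrated with base $\lambda$, for which

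$$PSelect(Q)\le\frac{\lambda^{m-1}}{\lfloor Q^2/4\rfloor\,(Q-2)^{m-2}}+o(1)\qquad(N\to\infty).$$

For fixed $m$, the infimum of $PSelect(Q)$ over coherent measures is therefore asymptotic to $4Q^{-m}$.

**Proof:** Let $\sigma_t$ be the probability that the true model scores $t$ and is selected by exhaustive search. Let $R_t$ be the probability that it scores at least $t$. Define

$$f(t,s)=\frac1Q\sum_{i\ne j}P_i\{V_i=t,V_j=s\}.$$

Coherence gives $f(t,s)\le f(s,t)$ for $s>t$. A true model with no rival above it is selected with probability at least $1/Q$. Consequently,

$$R_t-R_{t+1}\le Q\sigma_t+\sum_{s>t}f(t,s)\le Q\sigma_t+\sum_{s>t}f(s,t)\le Q\sigma_t+(Q-1)R_{t+1}.$$

Thus $R_t\le Q\sigma_t+QR_{t+1}$.

At the top we can do better. If $n$ models including the true one score $m$, the truth is selected with probability $1/n$, and at most $Q-n\le Q^2/(4n)$ models score $m-1$. So $f(m,m-1)\le Q^2\sigma_m/4$. Together with $R_m\le Q\sigma_m$, this gives

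$$R_{m-1}\le Q\sigma_{m-1}+(Q^2/4+Q)\,\sigma_m.$$

Iterating down to $R_1=1$ yields $1\le\frac14(Q+4)Q^{m-1}\sum_t\sigma_t$, which is the lower bound.

For the upper bound, give the leader the score $t$ with probability $w_t$. Assign the following scores to the other models in random order.

- If $t<m$, one model scores $t+1$ and the remaining $Q-2$ score $\max(t-1,1)$.
- If $t=m$, then $\lceil Q/2\rceil$ models score $m-1$ and the rest score $m$.

Choose the probabilities so that

$$(Q-2)\,w_{t+1}=\lambda w_t\quad(t<m-1),\qquad \lceil Q/2\rceil\,w_m=\lambda w_{m-1}.$$

If the leader were always the true model, these equations would give (9). The two sides of (9) therefore differ by $o(1)$ as $N\to\infty$. By symmetry they agree exactly when $v=v'$, and they do not depend on $i$ and $j$.

Fix $v>v'$. Consider an extra pattern in which the leader scores $v$ and all other models score $v'$. Per unit of weight, it changes the left side of (9) minus the right side by $u-\lambda^{v-v'}u'$, which tends to $1$. The reverse pattern changes it by $u'-\lambda^{v-v'}u$, which tends to $-\lambda^{v-v'}$. Neither pattern affects any other pair of distinct scores. Adding one of the two with weight $o(1)$ for each pair, and renormalizing, makes (9) exact.

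Apart from the extra patterns, the leader is selected only when it scores $m$, and then with probability $1/\lfloor Q/2\rfloor$. Since $w_1\le1$, we have $w_m\le\lambda^{m-1}/(\lceil Q/2\rceil(Q-2)^{m-2})$, and the upper bound follows. Letting $\lambda$ decrease to 1 gives the last assertion. □

A blind guess succeeds with probability $1/Q$. In a large space, exhaustive search with a two-valued, exactly calibrated measure can do far worse.

## 6. Conclusions and Future Work

Coherence is largely a property of the scale on which scores are reported. Any measure that ever departs from the likelihood ranking has a non-coherent rescaling. Any measure that beats a coin on each pair, and has the required faithful outcomes, makes the same selections as a coherent one. Helman's non-coherence theorems and his monotonicity theorem for likelihood are unaffected. However, non-coherence alone cannot explain the overfitting or oversearch of apparent error rate, because a coherent measure shares both. The protection against oversearch is governed by the number of scores conditioned upon, and Theorems 5.2 and 5.3 measure it exactly.

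Our rescalings are constructed from the model distributions and are not proposed for practical use. We have not determined how many score values a coherent version of apparent error rate requires. It would also be of interest to characterize the rankings of calibrated measures, for which the unit of the scale cannot be hidden. Theorem 5.4 shows that these too can oversearch.
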